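# Horizon-Free Minimax Regret for $f$-Divergence-Regularized Reinforcement Learning under Single-Policy Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for regularized decision making have mostly been proved one divergence at a time, in stationary and realizable models. We determine how online regret depends on the divergence, without either assumption. An adversary chooses history-dependent rewards and transitions in each episode. The learner sees one trajectory and competes with a finite class $\Pi$ of policies whose density ratio to the reference policy is at most $C$.

For every differentiable, strictly convex generator $f$, we characterize the best coefficient $K$ in a regret bound $K\log|\Pi|$ that holds for all horizons and all numbers of episodes. The answer is an explicit supremum over two scalars, sharp up to constants and an arbitrarily small rescaling of the inverse regularization strength $\eta$. The coefficient is $\Theta(\eta C)$ for forward KL and infinite for $\chi^2$. For large $\eta$, it is $\Theta(\eta^2C)$ for squared Hellinger and $e^{\eta+O(\log\eta)}$ for reverse KL.

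The two KL divergences are thresholds. Bounded regret requires the curvature of reverse KL, and linear dependence on $\eta$ requires the singularity of forward KL. The proof rests on a variance bound for the Lagrange multipliers of regularized planning that depends on neither $f$ nor the horizon.

## 1 Introduction

Many reinforcement learning (RL) methods maximize $J=\mathbb E[R]-\eta^{-1}D_f$, where $D_f$ is an $f$-divergence from a reference policy. The usual choices are reverse KL, $f(x)=x\log x$, and forward KL, $f(x)=-\log x$. The penalty changes both the target policy and the amount of data needed to find it.

**Table 1.** Guarantees for regularized objectives. Here $T$ counts online episodes, $n$ counts logged samples, and $N$ is the size of the reward or policy class. Also, $S$ and $A$ count contexts and actions, $d$ is an eluder dimension, and $\mathcal C_f$ is a curvature constant. Our Hellinger and reverse-KL entries are for large $\eta$.

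| Source | Divergence | Setting | Guarantee |
|---|---|---|---|
| Zhao et al. (2026b) | forward KL | offline tabular bandit | gap $\tilde O(\eta C^2SA/n)$ |
| Wu et al. (2026) | general $f$ | realizable stochastic bandit | regret $O(\eta\,\mathcal C_f\, d\log(NT))$ |
| Wang et al. (2026) | reverse KL | realizable stochastic bandit | regret $O(\eta e^{2\eta}\log T\log(NT))$ |
| This work | forward KL | adversarial RL, any horizon | regret $\Theta(\eta C\log N)$ |
| This work | squared Hellinger | same | regret $\Theta(\eta^2C\log N)$ |
| This work | reverse KL | same | regret $e^{\eta+O(\log\eta)}\log N$ |
| This work | $x^3+x^{-1}-2$ | same | regret $\Theta(\eta\log N)$ |

Zhao et al. (2026b) proved that forward KL admits fast offline rates in contextual bandits under single-policy concentrability. They explained why their argument stops short of online learning and of general strictly convex $f$. They also left misspecification and multi-step problems open. Taken together, these four directions ask:

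> *How does the regret of sequential decision making depend on the divergence that regularizes it?*

Offline, forward KL looks like the less favorable of the two KL penalties, since it must pay for coverage quadratically (Erol and Guo, 2026). Online, it has a possible advantage: it keeps the learner trying actions that currently look bad. This raises a second question:

> *Which penalties pay for their own exploration when only the comparator policy is covered?*

We answer both through one quantity, the exploration modulus $\kappa_f(\eta,C)$ of Definition 2.3. Let $\mathsf K_f(\eta,C)$ be the best coefficient of $\log|\Pi|$ in a regret bound that is uniform in the horizon and in $T$. Theorems 3.1 and 4.1 show that, for every $\varepsilon\in(0,1)$,

$$
\frac{\varepsilon^2}{8}\,\kappa_f\big((1-\varepsilon)\eta,C\big)\;\le\;\mathsf K_f(\eta,C)\;\le\;\frac{113}{\varepsilon}\,\kappa_f\big((1+\varepsilon)\eta,C\big).\tag{1}
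$$

The upper bound allows adversarial transitions and uses no realizability, Markov property or eluder dimension. The lower bound already holds in stationary environments.

**Notation.** We write $\Delta(\mathcal X)$ for the distributions on a finite set $\mathcal X$, and $\mathsf{kl}(p\|q)$ for the KL divergence between Bernoulli laws. The Bregman divergence of $g$ is $\mathsf B_g(w,v)=g(w)-g(v)-g'(v)(w-v)$. We put $\phi(u)=\min\{u^2,|u|\}$. In a tree, $x\preceq x'$ means that $x$ equals $x'$ or is an ancestor of it, and $x\prec x'$ excludes equality.

### 1.1 Key Related Works

**Fast Rates for Regularized Decision Making.** Logarithmic regret under reverse KL is due to Zhao et al. (2025), who use optimism and the eluder dimension. Ji et al. (2026) sharpen it for multi-armed bandits, and Hong et al. (2026) treat misspecification.

The closest results to ours are the online rows of Table 1. Wang et al. (2026) remove the eluder dimension for reverse KL at the price of $e^{2\eta}$. Our bounds show that an exponential price is necessary and identify its exponent. The constant of Wu et al. (2026) is a supremum of $1/(xf''(x))$, which corresponds to the diagonal limit of our modulus.

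Offline results include Zhao et al. (2026a,b) for bandits and Liu (2026) for reverse-KL MDPs. Erol and Guo (2026) also cite a study of regularized regret in online learning and bandits, *Looking through the mirror*, which we know only through their account.

**Techniques We Build On.** The coefficient $\mathsf K_f$ is a partial-feedback analogue of the constant of Vovk (1998) for prediction with expert advice. Algorithm 1 is exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Foster et al., 2022). Our contribution is to bound its value.

For one step, the forward-KL optimizer is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Log barriers are also known to stabilize importance weighting (Wei and Luo, 2018; Fiegel et al., 2026). Our martingale estimates adapt the John–Nirenberg and Fefferman arguments (Garsia, 1973) to a bi-martingale in the sense of Aumann and Hart (1986).

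## 2 Preliminaries

An episode is a sequence $\tau=(o_1,a_1,\dots,o_H,a_H,R)$. Observations and actions lie in finite sets $\mathcal O$ and $\mathcal A$, and $R\in\{0,1\}$. A total reward in $[0,1]$ reduces to this case by randomized rounding.

The prefixes of episodes form a tree whose leaves are the episodes. A prefix ending in an observation is a *decision node*, and every other internal node is a *chance node*. A policy $\pi$ specifies a law for the next symbol at each decision node. An environment $M$ does the same at each chance node. This model includes MDPs and partially observed problems.

The reference policy $\pi^{\mathsf{ref}}$ is known. Let $\mathbb P^{M,\pi}$ be the law of $\tau$, and write $\mathbb P^M=\mathbb P^{M,\pi^{\mathsf{ref}}}$. We write $M\ll\bar M$ if $\mathbb P^M\ll\mathbb P^{\bar M}$.

**Assumption 2.1.** The reference policy has full support. The generator $f:(0,\infty)\to\mathbb R$ is differentiable and strictly convex, with $f(1)=0$. We set $f(0)=\lim_{x\downarrow0}f(x)\in(-\infty,\infty]$.

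The *weight* $w^\pi_x$ is the product of the ratios $\pi/\pi^{\mathsf{ref}}$ over the actions in $x$. Weights are exactly the nonnegative functions on the tree that equal $1$ at the root, do not change at chance nodes, and satisfy $\sum_a\pi^{\mathsf{ref}}(a|x)w_{xa}=w_x$ at decision nodes. We identify a policy with its weight, so policies form a compact convex set.

In every environment, $\mathbb P^{M,w}(\tau)=w_\tau\mathbb P^M(\tau)$. The regularized objective is

$$
J_M(w)=\mathbb E^{M,w}[R]-\eta^{-1}D_f(\mathbb P^{M,w}\|\mathbb P^M)=\mathbb E^M\big[w_\tau R-\eta^{-1}f(w_\tau)\big].
$$

It is concave and upper semicontinuous in $w$. It is at most $1$, and it is nonnegative at $w\equiv1$. Consequently,

$$
J_M\big((1-s)w+s\big)\ge J_M(w)-s\qquad\text{for }s\in[0,1].\tag{2}
$$

For $M\ll\bar M$, put $k_x=\mathsf{KL}(M(\cdot|x)\|\bar M(\cdot|x))$ at chance nodes and $k_x=0$ elsewhere. The chain rule gives

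$$
\mathsf{KL}(\mathbb P^{M,v}\|\mathbb P^{\bar M,v})=\sum_x\mathbb P^M(x)\,v_x\,k_x.\tag{3}
$$

**Definition 2.2 (Concentrability).** Let $C^\pi=\max_\tau w^\pi_\tau$. For $1<C<\infty$, let $\mathcal W_C=\{\pi:C^\pi\le C\}$.

For $H=1$ this is the density-ratio coefficient used by Zhao et al. (2026b).

**Regret.** In episode $t$ the learner picks any policy $\pi_t$. An adversary who knows the past and $\pi_t$ picks $M_t$. The learner then observes only $\tau_t\sim\mathbb P^{M_t,\pi_t}$. Define

$$
\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big[J_{M_t}(\pi)-J_{M_t}(\pi_t)\big].
$$

Let $\mathsf K_f(\eta,C)\in[0,\infty]$ be the infimum of the numbers $K$ with the following property. For all $H,\mathcal O,\mathcal A,\pi^{\mathsf{ref}},T$ and every finite $\Pi\subset\mathcal W_C$ with $|\Pi|\ge2$, some learner guarantees $\max_{\pi\in\Pi}\mathrm{Reg}_T(\pi)\le K\log|\Pi|$ against every adversary.

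### 2.1 The Exploration Modulus

**Definition 2.3.** The exploration modulus of $f$ is

$$
\kappa_f(\eta,C)=\sup\left\{\frac{\eta\,(w-v)^2}{v\,\mathsf B_f(w,v)}\;:\;v,w\in(0,C),\ \ \mathsf B_f(w,v)<\eta\,|w-v|\right\}.
$$

Think of $v$ and $w$ as the weights that the learner and the comparator give to one action. The ratio compares the variance $(w-v)^2/v$ of importance weighting with the curvature $\mathsf B_f(w,v)/\eta$ of the objective. The constraint keeps only those changes of weight that a reward difference of at most $1$ could justify.

**Lemma 2.4.** The modulus takes the following values.

1. For $f(x)=-\log x$, $\kappa_f=2\eta C$.
2. For $f''(x)=x^{\alpha-2}$ with $0<\alpha<1$, $\kappa_f=\Theta_\alpha(C\eta^{1/(1-\alpha)})$ once $\eta$ exceeds a constant depending on $\alpha$.
3. For $f(x)=x\log x$, $e^\eta-1\le\kappa_f\le e^{\eta+1}$.
4. For $f(x)=x^3+x^{-1}-2$, $\eta/4\le\kappa_f\le\eta/2$.

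Squared Hellinger is a multiple of the case $\alpha=1/2$. The proof is in Appendix A.

## 3 Algorithms and Regret Upper Bounds

Section 3.1 gives one algorithm for all generators, and Section 3.2 gives an efficient one for forward KL. Throughout, $\Pi\subset\mathcal W_C$ is finite with $|\Pi|\ge2$, and

$$
K_\varepsilon=\frac{113}{\varepsilon}\,\kappa_f\big((1+\varepsilon)\eta,C\big),\qquad\varepsilon\in(0,1].
$$

The proofs are in Appendix B.

### 3.1 Algorithm for General Divergences

The learner keeps a distribution over $\Pi$. Before each episode it chooses both a policy and the update it will make after each possible trajectory.

> **Algorithm 1.** Input: $\Pi$, $C$, $K>0$ and a precision $\delta>0$. Let $q_1$ be uniform on $\Pi$. For $t=1,2,\dots$:
>
> 1. Choose a strictly positive $v\in\mathcal W_C$ and, for each leaf $\tau$, a strictly positive $q^\tau\in\Delta(\Pi)$. Choose them to minimize, within $2^{-t}\delta$, the positive part of
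> $$\sup_{\pi\in\Pi,\,M}\Big\{J_M(\pi)-J_M(v)-K\,\mathbb E^{M,v}\log\frac{q^\tau(\pi)}{q_t(\pi)}\Big\}.\tag{4}$$
> 2. Play $\pi_t=v$, observe $\tau_t$, and set $q_{t+1}=q^{\tau_t}$.

**Theorem 3.1.** Under Assumption 2.1, the following hold for every adversary and every $\pi\in\Pi$.

1. If $K=K_\varepsilon<\infty$, then $\mathrm{Reg}_T(\pi)\le K_\varepsilon\log|\Pi|+\delta$ for all $T$.
2. If $K=36\sqrt{CT/\log|\Pi|}$, then $\mathrm{Reg}_T(\pi)\le71\sqrt{CT\log|\Pi|}+\delta$, for every $f$ and $\eta$.

For forward KL, the better of the two choices gives regret

$$
O\Big(\min\big\{\eta C\log|\Pi|,\ \sqrt{CT\log|\Pi|}\big\}\Big).
$$

The second term is the rate of EXP4 with $C$ arms (Auer et al., 2002). Without regularization, that rate is optimal when $|\Pi|\ge C^2$ (Chase et al., 2025).

Only the comparator needs to be covered, because members of a larger class that lie outside $\mathcal W_C$ can be discarded. In cases 3 and 4 of Lemma 2.4 the bound does not involve $C$, so no coverage assumption remains.

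**Corollary 3.2.** Suppose $K_\varepsilon<\infty$ and the environment is a fixed unknown $M$.

1. *Greedy planning.* Let $M$ belong to a known finite class $\mathcal M$. Let $\mathbb P^{\bar M_t}$ be the posterior mean of $\mathbb P^M$ under the uniform prior. Playing a maximizer of $J_{\bar M_t}$ over $\mathcal W_C$ has regret at most $K_\varepsilon\log|\mathcal M|$ against every policy in $\mathcal W_C$.
2. *Offline learning.* From $n$ independent episodes drawn from $\mathbb P^M$, one can construct $\hat\pi$ with
$$\max_{\pi\in\Pi}J_M(\pi)-\mathbb EJ_M(\hat\pi)\le\frac{CK_\varepsilon\log|\Pi|+\delta}{n}.$$

For forward KL, part 2 gives $O(\eta C^2\log|\Pi|/n)$ at every horizon and without realizability. This order is attained by the bandit instances of Erol and Guo (2026), with $\Pi$ the set of their optimal policies. Online interaction therefore saves a factor of $C$.

### 3.2 An Efficient Algorithm for Forward KL

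Algorithm 1 optimizes over the whole tree. For forward KL, it is enough to work along the observed trajectory if we accept an additive term in $H$.

We first modify each $w\in\Pi$. Put $\tilde w=1$ at the root. At a decision node $x$, let $(\tilde w_{xa})_a$ be the vector $y$ that solves

$$
\max_{y>0}\ \sum_a\pi^{\mathsf{ref}}(a|x)\big[\min\{y_a,w_{xa}\}+\eta^{-1}\log y_a\big]\quad\text{subject to}\quad\sum_a\pi^{\mathsf{ref}}(a|x)y_a=\tilde w_x.\tag{5}
$$

This lifts very small weights without lowering the objective in any environment (Lemma B.2).

> **Algorithm 2.** Let $K=8\eta C+4H+4/\eta$ and let $q_1$ be uniform on $\Pi$. For $t=1,2,\dots$:
>
> 1. Play $v=\sum_\pi q_t(\pi)\tilde w^\pi$ and observe $\tau$ with reward $R$.
> 2. Put $X_\pi=\tilde w^\pi_\tau/v_\tau$ and $\hat g_t(\pi)=(1-R)(1-X_\pi)+(\eta v_\tau)^{-1}\log X_\pi$.
> 3. Set $q_{t+1}(\pi)\propto q_t(\pi)\exp(\hat g_t(\pi)/K)$.

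An episode requires $H|\Pi|$ instances of (5), each a search for one scalar multiplier.

**Theorem 3.3.** For $f=-\log$, Algorithm 2 satisfies $\mathrm{Reg}_T(\pi)\le(8\eta C+4H+4/\eta)\log|\Pi|$ for every $T$, every adversary and every $\pi\in\Pi$.

## 4 Minimax Lower Bounds

The proofs for this section are in Appendix C.

**Theorem 4.1.** Under Assumption 2.1, for all $\eta>0$, $C>1$ and $\varepsilon\in(0,1)$,

$$
\mathsf K_f(\eta,C)\ge\frac{\varepsilon^2}{8}\,\kappa_f\big((1-\varepsilon)\eta,C\big).
$$

The bound holds even with two actions and an environment that does not change between episodes.

Theorems 3.1 and 4.1 prove (1), and Lemma 2.4 then gives our entries in Table 1. For forward KL, taking $\varepsilon=2/3$ in the lower bound and $\varepsilon=1$ in the upper bound yields

$$
\eta C/27\le\mathsf K_f(\eta,C)\le452\,\eta C\qquad\text{for all }\eta>0,\ C>1.
$$

For reverse KL and $\eta\ge2$, taking $\varepsilon=1/\eta$ yields $\eta^{-2}e^\eta\lesssim\mathsf K_f\lesssim\eta e^\eta$.

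**The two thresholds.** The characterization also explains the special position of the two KL divergences.

**Corollary 4.2.** Suppose in addition that $f$ is twice continuously differentiable, and fix $C>1$.

1. For each $\eta>0$, $\mathsf K_f(\eta,C)$ is finite if and only if $\inf_{0<x<C}xf''(x)>0$.
2. As $\eta\to\infty$, $\mathsf K_f(\eta,C)=O(\eta)$ if and only if, for some $c>0$, $\mathsf B_f(w,v)\ge c(w-v)^2/v$ on $(0,C)^2$. This condition holds if $\inf_{0<x<C}x^2f''(x)>0$. It forces $f(x)\ge c'\log(1/x)$ near zero for some $c'>0$.

Reverse KL has $xf''(x)=1$, so it has the least curvature compatible with bounded, horizon-free regret. Both $\chi^2$ and the generator $(x-1)^4$ discussed by Zhao et al. (2026b) fail this test. Forward KL has the mildest singularity at zero compatible with linear dependence on $\eta$.

## 5 Technical Overview

### 5.1 Limitations of Existing Routines

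The self-bounding argument of Zhao et al. (2026b) needs a reward estimate that is pessimistic at every action. No such estimate is available against an adversary. Analyses of reverse KL use the Gibbs form of the optimizer and its Bellman recursion. For general $f$, the optimal continuation also depends on the weight accumulated so far.

Long horizons bring two more difficulties. Applying a bandit inequality at each step uses the same curvature $H$ times. Also, the optimal weight has no positive lower bound independent of $H$, as the construction in Appendix C shows.

### 5.2 Our Key Technique

We show that a policy planned in the wrong environment loses only in proportion to the information its own trajectories reveal about the error.

**Lemma 5.1.** Suppose $K_\varepsilon<\infty$, and let $v$ maximize $J_{\bar M}$ over $\mathcal W_C$. For every $M\ll\bar M$ and every $w\in\mathcal W_C$,

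$$
J_M(w)-J_M(v)\le K_\varepsilon\,\mathsf{KL}(\mathbb P^{M,v}\|\mathbb P^{\bar M,v}).
$$

We prepare the proof with two lemmas. Delete all nodes of $\mathbb P^{\bar M}$-probability zero. To keep maximizers interior, fix $\gamma>0$ and put

$$
h(y)=\eta^{-1}f(y)+\gamma\log\frac{C^2}{y(C-y)},\qquad\ell(w)=w_\tau R-h(w_\tau).
$$

Then $h'$ is an increasing bijection from $(0,C)$ onto $\mathbb R$. Write $\kappa=\kappa_f((1+\varepsilon)\eta,C)$. Since the added barrier is convex, Definition 2.3 gives

$$
\mathsf B_h(y',y)\ge(1+\varepsilon)\,\kappa y\,\phi\Big(\frac{y'-y}{\kappa y}\Big)\qquad\text{for all }y,y'\in(0,C).\tag{6}
$$

Call an environment $M'$ *positive* if it is supported on the remaining tree and charges all of its chance edges. For such an $M'$, let $F^{M'}_x(y)$ be the maximum of $\mathbb E^{M'}[\ell(w)\mid x]$ over $(0,C)$-valued weights on the subtree of $x$ that start from $w_x=y$. The maximum is attained because $h\to\infty$ at both endpoints.

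**Lemma 5.2 (The dual martingale).** Let $M'$ be positive and let $v$ attain $F^{M'}_{x_0}(y)$. For $x\succeq x_0$, put

$$
\lambda_x=\mathbb E^{M'}[R-h'(v_\tau)\mid x],\qquad\theta_x=\lambda_x+h'(v_x).
$$

1. At each decision node, $\lambda_{xa}=\lambda_x$ for all $a$.
2. We have $\theta_x\in[0,1]$. Hence each increment of $\lambda$ is at most $1$ in absolute value.
3. For every $y'\in(0,C)$ there is $\theta'\in[0,1]$ with $F^{M'}_{x_0}(y')-F^{M'}_{x_0}(y)=(y'-y)\theta'-h(y')+h(y)$.
4. At every node, $W_x:=\mathbb E^{M',v}[(\lambda_\tau-\lambda_x)^2\mid x]\le20$.

*Proof.* **Part 1.** Add $s/\pi^{\mathsf{ref}}(a|x)$ to $v$ on the subtree of $xa$, and subtract $s/\pi^{\mathsf{ref}}(a'|x)$ on the subtree of $xa'$. This is feasible for small $|s|$. The derivative of the objective at $s=0$ is a positive multiple of $\lambda_{xa}-\lambda_{xa'}$, so this difference vanishes.

**Part 2.** Use backward induction. At a leaf, $\theta_x=R$. At a chance node, $\theta_x$ is an average of its values at the children. At a decision node, $v_x$ is an average of the $v_{xa}$. Part 1 and monotonicity of $h'$ then place $\theta_x$ between the smallest and largest $\theta_{xa}$. Finally, $\lambda$ moves only at chance nodes, where its increment equals that of $\theta$.

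**Part 3.** Take weights $w$ with $w_{x_0}=y'$. Both $w-v$ and $\lambda$ are $\mathbb P^{M'}$-martingales. They never move at the same step, so their product is a martingale too. Since $\ell(w)-\ell(v)=(w_\tau-v_\tau)\lambda_\tau-\mathsf B_h(w_\tau,v_\tau)$, we get

$$
\mathbb E^{M'}[\ell(w)-\ell(v)\mid x_0]=(y'-y)\lambda_{x_0}-\mathbb E^{M'}[\mathsf B_h(w_\tau,v_\tau)\mid x_0].\tag{7}
$$

Thus $F^{M'}_{x_0}$ has a supergradient at every $y$, which by part 2 lies in $[-h'(y),1-h'(y)]$. The function is therefore concave, and integrating these supergradients proves the claim.

**Part 4.** All expectations in this part are under $\mathbb P^{M',v}(\cdot\mid x)$. Under this law, $1/v$ is a martingale that moves only at decision nodes, and $\lambda$ is a martingale that moves only at chance nodes. With $\xi=\lambda_\tau-\lambda_x$, it follows that

$$
\mathbb E[\xi]=\mathbb E[\xi/v_\tau]=0.
$$

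Define $y_-<y_+$ by $h'(y_-)=-\lambda_x$ and $h'(y_+)=1-\lambda_x$. Let $\zeta$ be the affine function of $1/v_\tau$ that equals $1$ at $v_\tau=y_-$ and $-1$ at $v_\tau=y_+$. Then $\zeta$ decreases in $v_\tau$, and $\mathbb E[\zeta\xi]=0$. The identity $h'(v_\tau)+\lambda_x=R-\xi$ gives

$$
\xi\ge1\Rightarrow\zeta\ge1,\qquad\xi\ge0\Rightarrow\zeta\ge-1,\qquad\xi\le0\Rightarrow\zeta\le1,\qquad\xi\le-1\Rightarrow\zeta\le-1.
$$

So $\zeta\xi\ge|\xi|$ when $|\xi|\ge1$, and $\zeta\xi\ge-|\xi|$ otherwise. In both cases $\zeta\xi\ge|\xi|-2$. Hence $\mathbb E|\xi|\le2$.

Let $\sigma$ be the first node with $|\lambda_\sigma-\lambda_x|\ge4$, or the leaf if there is none. Then $|\lambda_\sigma-\lambda_x|\le5$, and Jensen's inequality gives $\mathbb E|\lambda_\sigma-\lambda_x|\le2$. In particular, $\sigma$ is an internal node with probability at most $1/2$. Orthogonality of martingale increments yields

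$$
W_x=\mathbb E(\lambda_\sigma-\lambda_x)^2+\mathbb EW_\sigma\le10+\tfrac12\max_{x'}W_{x'}.
$$

Maximizing over the finitely many nodes $x$ completes the proof. $\square$

The constant in part 4 depends on none of $f,\eta,C,\gamma,H$. The next lemma uses it to control the effect of changing the environment.

**Lemma 5.3.** Let $v$ and $\lambda$ come from Lemma 5.2 for $\bar M$, started at the root with $y=1$. Let $M$ be positive and fix a node $x_0$. Write $\mathbb E$ for expectation under $\mathbb P^{M,v}(\cdot\mid x_0)$. Let $u$ be a martingale under this law that starts at $0$ and moves only at decision nodes. Let $\sigma$ be the first node with $|u_\sigma|\ge1$, or the leaf if there is none. Then

$$
\mathbb E[u_\sigma\lambda_\sigma]\le\varepsilon\,\mathbb E\phi(u_\sigma)+\frac{113}{\varepsilon}D,\qquad D:=\mathbb E\sum_{x_0\preceq x\prec\sigma}k_x.
$$

*Proof.* All sums start at $x_0$ unless indicated, and $\bar{\mathbb E}$ denotes expectation under $\mathbb P^{\bar M,v}$. At a node $x$, let $d_x$ be the mean of the next increment of $\lambda$ under $M$. Let $s_x$ be its variance under $\bar M$, where its mean is zero. Since $u$ and $\lambda$ move at different steps,

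$$
\mathbb E[u_\sigma\lambda_\sigma]=\mathbb E\sum_{x\prec\sigma}u_xd_x.
$$

Put $L=112/\varepsilon$. Before $\sigma$ we have $|u_x|<1$. The Donsker–Varadhan inequality and the bound $e^z\le1+z+z^2$ for $z\le1$ give $u_xd_x/L\le k_x+u_x^2s_x/L^2$. Therefore

$$
\mathbb E[u_\sigma\lambda_\sigma]\le LD+L^{-1}\,\mathbb E\sum_{x\prec\sigma}u_x^2s_x.\tag{8}
$$

For $x\preceq\sigma$, let $S_x=\sum_{x\preceq x'\prec\sigma}s_{x'}$. We claim that

$$
\bar{\mathbb E}[e^{S_x/40}\mid x]\le1+W_x/20\le2.
$$

This is clear at $\sigma$. For the backward step, note that the $\bar{\mathbb E}$-average of $W$ over the children of $x$ is $W_x-s_x$. With $a=1+W_x/20\le2$ and $z=s_x/40$, the induction hypothesis bounds the left side by $e^z(a-2z)\le ae^z(1-z)\le a$.

Now apply Donsker–Varadhan to the path from $x$ to $\sigma$. This gives

$$
\mathbb E\Big[\sum_{x\preceq x'\prec\sigma}(s_{x'}-40k_{x'})\Bigm|x\Big]\le40\log2\le28.
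$$

Let $U_x=\max_{x_0\preceq x'\preceq x}\min\{u_{x'}^2,1\}$. Multiply the last display by the nonnegative increment of $U$ on arrival at $x$. Sum over $x\prec\sigma$ and exchange the two sums. The result is

$$
\mathbb E\sum_{x\prec\sigma}U_x(s_x-40k_x)\le28\,\mathbb EU_\sigma.
$$

Doob's inequality for the submartingale $(|u|-t/2)_+$ shows that $|u|$ reaches $t$ by time $\sigma$ with probability at most $(2/t)\,\mathbb E(|u_\sigma|-t/2)_+$. Integrating against $2t\,dt$ on $(0,1)$ gives

$$
\mathbb EU_\sigma\le4\,\mathbb E\int_0^1(|u_\sigma|-t/2)_+\,dt\le4\,\mathbb E\phi(u_\sigma).
$$

Before $\sigma$ we have $u_x^2\le U_x\le1$. Hence $\mathbb E\sum_{x\prec\sigma}u_x^2s_x\le112\,\mathbb E\phi(u_\sigma)+40D$. Substitute this into (8) and use $L+40/L\le113/\varepsilon$. $\square$

*Proof of Lemma 5.1.* **Step 1: the problem with the barrier.** In this step, let $v$ and $\lambda$ be as in Lemma 5.3, and let $M$ be positive. Put $I_x=\mathbb E^{M,v}[\sum_{x\preceq x'\preceq\tau}k_{x'}\mid x]$. We prove by backward induction that

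$$
F^M_x(v_x)-\mathbb E^M[\ell(v)\mid x]\le K_\varepsilon v_xI_x\qquad\text{at every node }x.\tag{9}
$$

At a leaf both sides vanish. Take an internal node $x_0$, and let $w$ attain $F^M_{x_0}(v_{x_0})$. The process $u=(w/v-1)/\kappa$ satisfies the hypotheses of Lemma 5.3. Its stopping node $\sigma$ lies strictly below $x_0$, so the induction hypothesis applies there. Together with Lemma 5.2(3) for $M$, it gives, at $x=\sigma$,

$$
\begin{aligned}
\mathbb E^M[\ell(w)-\ell(v)\mid x]&\le F^M_x(w_x)-F^M_x(v_x)+K_\varepsilon v_xI_x\\
&=(w_x-v_x)\lambda_x+(w_x-v_x)(\theta'-\theta_x)-\mathsf B_h(w_x,v_x)+K_\varepsilon v_xI_x
\end{aligned}
$$

for some $\theta'\in[0,1]$.

If $x$ is a leaf, we may take $\theta'=R=\theta_x$, and the second term vanishes. Otherwise $|u_x|\ge1$, and that term is at most $|w_x-v_x|=\kappa v_x\phi(u_x)$. In both cases (6) yields

$$
\mathbb E^M[\ell(w)-\ell(v)\mid x]\le v_x\Big(\kappa\big[u_x\lambda_x-\varepsilon\phi(u_x)\big]+K_\varepsilon I_x\Big).
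$$

Average over $\sigma$ under $\mathbb P^M(\cdot\mid x_0)$. The factor $v_\sigma/v_{x_0}$ changes this law into $\mathbb P^{M,v}(\cdot\mid x_0)$. By Lemma 5.3, the left side of (9) at $x_0$ is at most

$$
K_\varepsilon v_{x_0}(D+\mathbb EI_\sigma)=K_\varepsilon v_{x_0}I_{x_0}.
$$

This proves (9).

**Step 2: removing the barrier.** Denote the maximizer from Step 1 by $v^\gamma$. The barrier is nonnegative, so (9) at the root gives, for every $(0,C)$-valued policy $w$,

$$
J_M(w)-\gamma\,\mathbb E^M\log\frac{C^2}{w_\tau(C-w_\tau)}-J_M(v^\gamma)\le K_\varepsilon\,\mathsf{KL}(\mathbb P^{M,v^\gamma}\|\mathbb P^{\bar M,v^\gamma}).
$$

By continuity in $M$, this holds for all $M\ll\bar M$. Let $\gamma\to0$ along a subsequence on which $v^\gamma\to v^0\in\mathcal W_C$. The function $J_M$ is upper semicontinuous, and the right side is linear in $v^\gamma$ by (3). So the claimed inequality holds for $v^0$ and interior $w$. By (2), it holds for all $w\in\mathcal W_C$.

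Taking $M=\bar M$ shows that $v^0$ maximizes $J_{\bar M}$ over $\mathcal W_C$. By strict convexity of $f$, it agrees on the remaining tree with the maximizer in the statement. $\square$

## 6 Conclusion, Limitations, and Future Work

The exploration modulus determines the bounded-regret coefficient of every differentiable, strictly convex $f$-divergence, in the sense of (1). For forward KL this gives the optimal online order $\eta C\log|\Pi|$ and the optimal offline order $\eta C^2\log|\Pi|/n$, at any horizon and without realizability.

Several limitations remain.

- The penalty and the coefficient $C$ are defined on whole trajectories. A bound on $C$ is an input, and it can be exponential in $H$ for nearly deterministic comparators.
- The guarantees hold in expectation. The lower bound uses large classes, many episodes, and a horizon that may depend on $f$, $\eta$ and $C$.
- We do not determine the exact growth in $T$ when $\kappa_f=\infty$.
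- Algorithm 1 is not computationally efficient. Whether an efficient method can remove the additive $H$ in Theorem 3.3 is open.

## A Missing Proofs in Section 2

*Proof of Lemma 2.4.* Put $X=w/v$. If $f$ is twice differentiable, letting $w\to v$ in Definition 2.3 gives

$$
\kappa_f(\eta,C)\ge\sup_{0<v<C}\frac{2\eta}{vf''(v)}.\tag{10}
$$

**Part 1.** Here $\mathsf B_f=X-1-\log X\ge(X-1)^2/(2\max\{1,X\})$. The ratio in Definition 2.3 is therefore at most $2\eta\max\{v,w\}$. Inequality (10) gives the matching lower bound.

**Part 2.** Here $\mathsf B_f(w,v)=v^\alpha\mathsf B_f(X,1)=\Theta_\alpha(v^\alpha\phi(X-1))$. For $X\le2$ the ratio is $\Theta_\alpha(\eta v^{1-\alpha})=O_\alpha(\eta C)$.

For $X\ge2$ the ratio is $\Theta_\alpha(\eta wv^{-\alpha})$. In this range the constraint forces $v\ge c_1\eta^{-1/(1-\alpha)}$, and it holds whenever $v\ge c_2\eta^{-1/(1-\alpha)}$. Both constants depend only on $\alpha$. The first fact gives the upper bound. For large $\eta$, the choice $w=C/2$ and $v=c_2\eta^{-1/(1-\alpha)}$ gives the lower bound.

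**Part 3.** Here $\mathsf B_f=v\psi(X)$ with $\psi(X)=X\log X-X+1$, and every $X>0$ is attainable. The function

$$
\frac{\psi(X)}{(X-1)^2}=\int_0^1\frac{1-t}{1+t(X-1)}\,dt
$$

is decreasing. So $\kappa_f=X_*-1$, where $X_*>1$ solves $\psi(X_*)=\eta(X_*-1)$. This equation reads $\log X_*=(\eta+1)(1-1/X_*)$, which gives $X_*\le e^{\eta+1}$. The inequality $\psi(X)\le(X-1)\log X$ gives $X_*\ge e^\eta$.

**Part 4.** By the arithmetic–geometric mean inequality,

$$
\mathsf B_f(w,v)=(w-v)^2\Big(w+2v+\frac1{wv^2}\Big)\ge\frac{2(w-v)^2}{v}.
$$

This gives the upper bound. The lower bound is (10) at $v=1$, where $f''(1)=8$. $\square$

## B Missing Proofs in Section 3

### B.1 Proof of Theorem 3.1

**Lemma B.1.** Let $K>0$ and $\beta\ge0$. Suppose that for every $\bar M$ there is $v\in\mathcal W_C$ with $J_{\bar M}(v)>-\infty$ such that

$$
J_M(w)-J_M(v)\le K\,\mathsf{KL}(\mathbb P^{M,v}\|\mathbb P^{\bar M,v})+\beta\qquad\text{for all }M\ll\bar M,\ w\in\mathcal W_C.
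$$

Then the infimum of (4) is at most $\beta$, for every strictly positive $q_t$.

*Proof.* Encode the learner's choice by $Q(\tau,\pi)=v_\tau q^\tau(\pi)$. Then $v_\tau=\sum_\pi Q(\tau,\pi)$, and the admissible $Q$ form a convex set.

Let $\mathcal Q$ be the set of distributions $\mu$ on pairs $(\pi,\tau)$ that satisfy two conditions:

- $\mu(\pi,xa)=\pi^{\mathsf{ref}}(a|x)\mu(\pi,x)$ at each decision node $x$;
- $\mu(\pi,\tau)=0$ whenever $f(w^\pi_\tau)=\infty$.

This set is a compact polytope. It contains the law of $(\pi,\tau)$ with $\tau\sim\mathbb P^M$ whenever $J_M(\pi)>-\infty$. All other pairs $(\pi,M)$ contribute $-\infty$ to (4), so we may assume that $\mathcal Q$ is nonempty. Define

$$
\Psi(Q,\mu)=\sum_{\pi,\tau}\mu(\pi,\tau)\Big[(w^\pi_\tau-v_\tau)R-\frac{f(w^\pi_\tau)-f(v_\tau)}{\eta}+Kv_\tau\log\frac{q_t(\pi)v_\tau}{Q(\tau,\pi)}\Big].
$$

Then (4) is at most $\max_\mu\Psi(Q,\mu)$. The function $\Psi$ is continuous, linear in $\mu$ and convex in $Q$. By Sion's theorem, it suffices to show that $\inf_Q\Psi(Q,\mu)\le\beta$ for each fixed $\mu$.

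Factor $\mu(\pi,\tau)=\nu(\pi)\mathbb P^{M_\pi}(\tau)$. The marginal of $\tau$ equals $\mathbb P^{\bar M}$ for some environment $\bar M$, and $M_\pi\ll\bar M$ whenever $\nu(\pi)>0$. Take $v$ from the hypothesis for this $\bar M$. Take $q^\tau=\mu(\cdot\mid\tau)$ on the support of $\mathbb P^{\bar M}$, and $q^\tau=q_t$ elsewhere. Then

$$
\Psi=\sum_\pi\nu(\pi)\Big[J_{M_\pi}(\pi)-J_{M_\pi}(v)-K\,\mathsf{KL}(\mathbb P^{M_\pi,v}\|\mathbb P^{\bar M,v})\Big]-K\,\mathsf{KL}(\nu\|q_t)\le\beta.
$$

To obtain strict positivity, use $(1-s)v+s$ and $(1-s)q^\tau+sq_t$, and let $s\downarrow0$. The objective terms are controlled by (2). The logarithmic term converges because $q^\tau(\pi)>0$ wherever $\mu(\pi,\tau)>0$. $\square$

Under the hypothesis of Lemma B.1, Algorithm 1 ensures, conditionally on the past and on $M_t$,

$$
J_{M_t}(\pi)-J_{M_t}(\pi_t)\le K\,\mathbb E\log\frac{q_{t+1}(\pi)}{q_t(\pi)}+\beta+2^{-t}\delta.
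$$

Summing over $t$ gives

$$
\mathrm{Reg}_T(\pi)\le K\log|\Pi|+\beta T+\delta.\tag{11}
$$

Part 1 of the theorem follows from Lemma 5.1, with $\beta=0$.

For part 2, fix $b>0$. Let $\tilde f=f-\eta b\log$, whose objective is $\tilde J_M(w)=J_M(w)+b\,\mathbb E^M\log w_\tau$. The bound in the proof of Lemma 2.4(1) gives $\kappa_{\tilde f}(2\eta,C)\le4C/b$.

Let $v$ maximize $\tilde J_{\bar M}$ over $\mathcal W_C$, and put $w'=(w+v)/2$. Use concavity, then $v\le2w'$, and then Lemma 5.1 for $\tilde f$ with $\varepsilon=1$:

$$
\begin{aligned}
J_M(w)-J_M(v)&\le2\big[J_M(w')-J_M(v)\big]\\
&\le2\big[\tilde J_M(w')-\tilde J_M(v)\big]+2b\log2\\
&\le\frac{904C}{b}\,\mathsf{KL}(\mathbb P^{M,v}\|\mathbb P^{\bar M,v})+2b\log2.
\end{aligned}
$$

With $b=904C/K$, inequality (11) holds with $\beta=1254C/K$. The stated choice of $K$ finishes the proof. $\square$

### B.2 Proof of Corollary 3.2

For part 1, let $\nu_t$ be the posterior. Almost surely $\nu_t(M)>0$, so $M\ll\bar M_t$. By Bayes' rule, the conditional mean of $\log(\nu_{t+1}(M)/\nu_t(M))$ equals $\mathsf{KL}(\mathbb P^{M,\pi_t}\|\mathbb P^{\bar M_t,\pi_t})$. The expected sum of these divergences is therefore at most $\log|\mathcal M|$. Now apply Lemma 5.1.

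For part 2, run Algorithm 1 on the logged episodes, with $K=CK_\varepsilon$ and with $\mathbb E^M$ in place of $\mathbb E^{M,v}$ in (4). The modified expression is convex directly in $(v,(q^\tau)_\tau)$. By (3),

$$
\mathsf{KL}(\mathbb P^{M,v}\|\mathbb P^{\bar M,v})\le C\,\mathsf{KL}(\mathbb P^M\|\mathbb P^{\bar M})\qquad\text{for }v\in\mathcal W_C.
$$

With this bound and Lemma 5.1, the proofs of Lemma B.1 and (11) apply with $\beta=0$. Let $\hat\pi$ have the average of the $n$ chosen weights. Concavity of $J_M$ gives the claim. $\square$

### B.3 Proof of Theorem 3.3

**Lemma B.2.** Let $f=-\log$ and $w\in\mathcal W_C$. Then $(1+\eta H)^{-1}\le\tilde w\le C$, and $J_M(\tilde w)\ge J_M(w)$ for every $M$.

*Proof.* The optimality conditions for (5) say that $1/(\eta y_a)+g_a$ does not depend on $a$. Here $g_a\in[0,1]$, and $g_a=0$ if $y_a>w_{xa}$.

Some $y_a$ is at least $\tilde w_x$, so every $a'$ satisfies $1/y_{a'}\le1/\tilde w_x+\eta$. If $y_a>w_{xa}$, then $y_a$ is a smallest coordinate of $y$, so $y_a\le\tilde w_x$. Both bounds on $\tilde w$ follow by induction from the root.

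For the last claim, assume $J_M(w)>-\infty$, so that $w>0$ on the support of $\mathbb P^M$. Put

$$
\Phi_x=\min\{\tilde w_x,w_x\}-w_x+\eta^{-1}\log(\tilde w_x/w_x).
$$

The feasible choice $y_a=\tilde w_xw_{xa}/w_x$ in (5) would keep the conditional mean of $\Phi$ unchanged. The maximizer therefore makes $\Phi$ a $\mathbb P^M$-submartingale starting at $0$. Since $R\in\{0,1\}$, we get $J_M(\tilde w)-J_M(w)\ge\mathbb E^M\Phi_\tau\ge0$. $\square$

Fix an episode of Algorithm 2 and put $\alpha=1/(K\eta v_\tau)$. Lemma B.2 gives $\alpha\le1/4$. Write $X=X_\pi$. Concavity of $z\mapsto z^{4\alpha}$ yields

$$
X^{2\alpha}\le1+4\alpha(\sqrt X-1)=1+2\alpha(X-1)-2\alpha(\sqrt X-1)^2.
$$

The arithmetic–geometric mean inequality gives $e^{\hat g_t(\pi)/K}\le\frac12e^{2(1-R)(1-X)/K}+\frac12X^{2\alpha}$. Apply $e^z\le1+z+z^2$ to the first term and average over $q_t$. The linear terms vanish because $\sum_\pi q_t(\pi)X_\pi=1$. Hence

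$$
\sum_\pi q_t(\pi)e^{\hat g_t(\pi)/K}\le1+\sum_\pi q_t(\pi)(\sqrt{X_\pi}-1)^2\Big[\frac{2(\sqrt{X_\pi}+1)^2}{K^2}-\alpha\Big]\le1.
$$

The last step uses $(\sqrt{X_\pi}+1)^2\le4C/v_\tau$ and $K\ge8\eta C$.

It follows that $\hat g_t(\pi)\le K\log(q_{t+1}(\pi)/q_t(\pi))$, so $\sum_t\hat g_t(\pi)\le K\log|\Pi|$ on every sample path. The conditional mean of $\hat g_t(\pi)$ is $J_{M_t}(\tilde w^\pi)-J_{M_t}(\pi_t)$. Take expectations and apply Lemma B.2. $\square$

## C Missing Proofs in Section 4

### C.1 Proof of Theorem 4.1

In this proof $h=f/\eta$. Fix distinct numbers $v,w\in(0,C)$ and distinct $\theta,\theta'\in(0,1)$. We first show that

$$
\mathsf K_f(\eta,C)\ge\frac{(w-v)(\theta'-\theta)-\mathsf B_h(w,v)}{v\,\mathsf{kl}(\theta'\|\theta)}.\tag{12}
$$

We may assume that the numerator is positive and that $\mathsf K_f$ is finite.

**Step 1: an environment whose optimal weight reaches $v$.** Put $y_j=1+j(v-1)/m$ for $j=-1,\dots,m$. Take $m$ large enough that all $y_j$ lie in $(0,C)$ and consecutive values of $h'(y_j)$ differ by less than $\frac12\min\{\theta,1-\theta\}$. This is possible because $h'$ is continuous.

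The environment $\bar M$ starts at stage $0$. At each stage $j<m$, the reference policy is uniform on two actions.

- *Stop* ends the episode with mean reward $\theta+h'(y_{j-1})-h'(y_j)$.
- *Go* leads to stage $j+1$ with probability $1/2$. Otherwise it ends the episode with mean reward $\theta+2(h'(y_{j+1})-h'(y_j))$.

At stage $m$ there is a *rare* action, with reference probability $p$, and a *common* action. Both end the episode with mean reward $\theta$. Shorter episodes are padded with steps whose actions have no effect. The environment $M$ is the same, except that the rare action has mean $\theta'$. The two environments have the same support.

Let $\bar\pi$ have weight $y_j$ at stage $j$, weight $y_{j-1}$ after *stop*, and weight $y_{j+1}$ after *go*. It follows $\pi^{\mathsf{ref}}$ at all other decision nodes. Backward induction shows that $\mathbb E^{\bar M}[R-h'(w^{\bar\pi}_\tau)\mid x]$ equals $\theta-h'(y_j)$ after either action at stage $j$. The computation that gave (7) therefore applies, and every policy $\pi$ satisfies

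$$
J_{\bar M}(\bar\pi)-J_{\bar M}(\pi)=\mathbb E^{\bar M}\,\mathsf B_h(w^\pi_\tau,w^{\bar\pi}_\tau)\ge0.\tag{13}
$$

Let $\pi'$ differ from $\bar\pi$ only at stage $m$. There it gives weight $w$ to the rare action and weight $v_p=(v-pw)/(1-p)$ to the common one. For small $p$, both policies lie in $\mathcal W_C$. Direct computation gives

$$
\begin{aligned}
G&:=J_M(\pi')-J_M(\bar\pi)=4^{-m}\Big(p\big[(w-v)(\theta'-\theta)-\mathsf B_h(w,v)\big]-(1-p)\mathsf B_h(v_p,v)\Big),\\
D&:=\mathsf{KL}(\mathbb P^{M,\bar\pi}\|\mathbb P^{\bar M,\bar\pi})=4^{-m}p\,v\,\mathsf{kl}(\theta'\|\theta).
\end{aligned}
$$

By differentiability, $\mathsf B_h(v_p,v)=o(p)$. So $G/D$ tends to the right side of (12) as $p\to0$. It remains to prove $\mathsf K_f\ge G/D$ for each fixed small $p$.

**Step 2: hiding $M$ among many copies of $\bar M$.** We combine the change of measure of Lai and Robbins (1985) with a star-shaped family like those of Foster et al. (2021).

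Fix $\rho\in(0,1)$. Call a policy $\pi$ *near* if

$$
J_M(\pi')-J_M(\pi)\ge(1-\rho)G\quad\text{and}\quad\mathsf{KL}(\mathbb P^{M,\pi}\|\mathbb P^{\bar M,\pi})\le(1+\rho)D.
$$

A policy is near whenever its weights on the common support are close enough to those of $\bar\pi$. By (13) and strict convexity, there is $c>0$ such that every policy that is not near loses at least $c$ against $\bar\pi$ in $\bar M$.

Now let the first observation be a uniform context in $\{1,\dots,S\}$. Environment $0$ runs $\bar M$ in every context. Environment $i\ge1$ runs $M$ in context $i$ and $\bar M$ elsewhere. The class $\Pi$ has $S+1$ members. One plays $\bar\pi$ everywhere, and the $i$-th of the others plays $\pi'$ in context $i$ and $\bar\pi$ elsewhere. Set

$$
k=\Big\lfloor\frac{\log S}{(1+3\rho)D}\Big\rfloor,\qquad T=kS.
$$

Fix $K>\mathsf K_f$, and take a learner whose regret is at most $\mathsf R=K\log(S+1)$. Let $\mathbb P_i$ be the law of its interaction with environment $i$. All limits below are as $S\to\infty$.

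Let $E_i$ be the event that, in some episode with context $i$, the learner's policy for that context is not near. The regret bound in environment $0$ gives $\sum_i\mathbb P_0(E_i)\le\mathsf R/c$. Fix $i$ with $\mathbb P_0(E_i)\le\mathsf R/(cS)$. Let $N_i$ count the visits to context $i$. It has mean $k$ and variance at most $k$.

Let $\Lambda$ be the log-likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$, summed over the episodes before the first one that triggers $E_i$. If there is no such episode, sum over all of them. Only visits to context $i$ with a near policy contribute. Each contribution is bounded by a constant independent of $S$, and its conditional mean under $\mathbb P_i$ is at most $(1+\rho)D$.

Thus $\Lambda$ is at most $(1+\rho)DN_i$ plus a centered martingale with variance $O(k)$. Chebyshev's inequality gives $\mathbb P_i(\Lambda>(1+2\rho)Dk)\to0$.

Whether an episode triggers $E_i$ is decided by its policy and its context, and contexts have the same law in all environments. Changing measure therefore gives

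$$
\mathbb P_i(E_i)\le e^{(1+2\rho)Dk}\,\mathbb P_0(E_i)+o(1)\le S^{\frac{1+2\rho}{1+3\rho}}\frac{\mathsf R}{cS}+o(1)\to0.
$$

Consider the regret in environment $i$ against the $i$-th policy. Other contexts contribute a nonnegative amount by (13). Each visit to context $i$ contributes at least $(1-\rho)G$ outside $E_i$, and always at least the constant $J_M(\pi')-1$. Cauchy–Schwarz gives $\mathbb E_i[N_i\mathbf 1_{E_i}]=o(k)$. Hence

$$
K\log(S+1)\ge(1-\rho-o(1))\,Gk.
$$

Let $S\to\infty$, then $\rho\to0$ and $K\downarrow\mathsf K_f$. This proves $\mathsf K_f\ge G/D$, and with it (12).

**Step 3: choosing the rewards.** Take a pair $v,w$ that is admissible in the definition of $\kappa_f((1-\varepsilon)\eta,C)$. This means that $b:=\mathsf B_h(w,v)/|w-v|$ is less than $1-\varepsilon$. Put $d=b/(1-\varepsilon/2)$, so that $d-b=\varepsilon d/2$ and $1-d\ge\varepsilon/2$.

Choose $\{\theta,\theta'\}=\{(1\pm d)/2\}$, with $\theta'-\theta$ of the same sign as $w-v$. Then

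$$
\mathsf{kl}(\theta'\|\theta)=d\log\frac{1+d}{1-d}\le\frac{2d^2}{1-d}\le\frac{4d^2}{\varepsilon}.
$$

Inequality (12) now yields

$$
\mathsf K_f\ge\frac{\varepsilon^2}{8}\cdot\frac{|w-v|}{vd}\ge\frac{\varepsilon^2}{8}\cdot\frac{(1-\varepsilon)\eta\,(w-v)^2}{v\,\mathsf B_f(w,v)}.
$$

Taking the supremum over admissible pairs completes the proof. $\square$

### C.2 Proof of Corollary 4.2

**Part 1.** Let $\mu=\inf_{0<x<C}xf''(x)$. If $\mu=0$, then (10) makes $\kappa_f$ infinite for every $\eta$. If $\mu>0$, then $\mathsf B_f\ge\mu\,\mathsf B_{x\log x}$ on $(0,C)^2$, and so

$$
\kappa_f(\eta,C)\le\kappa_{x\log x}(\eta/\mu,C)<\infty.
$$

In both cases the claim follows from (1).

**Part 2.** As $\eta\to\infty$, the ratio $\kappa_f(\eta,C)/\eta$ increases to the supremum of $(w-v)^2/(v\mathsf B_f(w,v))$ over all distinct $v,w\in(0,C)$. With (1), this proves the equivalence.

If $x^2f''(x)\ge\mu>0$ on $(0,C)$, then $\mathsf B_f(w,v)\ge\mu\,\mathsf B_{-\log}(w,v)\ge\mu(w-v)^2/(2Cv)$, so the condition holds.

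Finally, the condition at $w=1$ reads $-f(v)-f'(v)(1-v)\ge c(1-v)^2/v$. A convex $f$ is bounded below on $(0,1]$, so $-f'(v)\ge c/(2v)$ for all small $v$. Integrating gives the logarithmic lower bound on $f$. $\square$

## D Technical Tools

We use three standard results.

**Donsker–Varadhan inequality.** For distributions $P\ll Q$ on a finite set and any real function $g$, we have $\mathbb E_Pg\le\mathsf{KL}(P\|Q)+\log\mathbb E_Qe^g$.

**Doob's maximal inequality.** For a nonnegative submartingale $Z_0,\dots,Z_n$ and $a>0$, we have $\mathbb P(\max_jZ_j\ge a)\le\mathbb EZ_n/a$.

**Sion's theorem (Sion, 1958).** Let $\mathcal X$ and $\mathcal Y$ be nonempty convex subsets of Euclidean spaces, with $\mathcal Y$ compact. If $\Psi:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then $\inf_{\mathcal X}\sup_{\mathcal Y}\Psi=\sup_{\mathcal Y}\inf_{\mathcal X}\Psi$.
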